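\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Level sets of discontinuous convex functions]{Baire category of the level sets of discontinuous convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove in ZFC that every infinite dimensional metrizable topological vector space carries a nowhere continuous norm whose spheres are all dense and of first category. This is a convex counterpart of the dense hyperplanes of first category, whose known constructions in Banach spaces use additional axioms. Next, given an infinite dimensional Fr\'echet space and any set $A\subset(0,\infty)$, we construct a nowhere continuous convex function whose level set at each $\alpha>0$ is dense, and is of first category exactly when $\alpha\in A$. These examples mark the limits of Rabier's theorems relating the level sets of a quasiconvex function to its points of continuity. As a complement, we show that if $2^{\aleph_0}\le\aleph_n$, every infinite dimensional separable metrizable topological vector space carries a nowhere continuous homogeneous polynomial of degree $n$ with all level sets of first category.
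\end{abstract}

\maketitle

\section{Introduction}\label{intro}

If $f$ is a real-valued function on a topological vector space (tvs) $X$, its level sets are the sets $f^{-1}(\alpha)$ with $\alpha\in\R$. We also write
\[
F_\alpha:=\{x\in X:f(x)<\alpha\}.
\]
The function $f$ is called quasiconvex when all the sets $F_\alpha$ are convex. Throughout, vector spaces are real and vector topologies are Hausdorff. The words ``norm'', ``seminorm'' and ``polynomial'' carry no continuity assumption.

Rabier \cite{Ra1} characterized the quasiconvex functions on a Baire tvs that are \emph{residually continuous}, that is, continuous at every point outside a set of first category. Two of his results tie this property to the size of the level sets. First, if $f$ is quasiconvex and residually continuous, every level set but at most one is nowhere dense or has an interior point \cite[Theorem 6.3]{Ra1}. For the second, let $m$ be the infimum of the numbers $\alpha$ for which $F_\alpha$ is of second category. A quasiconvex $f$ is residually continuous provided that $F_\alpha$ has an interior point for every $\alpha>m$ and, when $m$ is finite, $f^{-1}(m)$ is of first category \cite[Theorem 6.2]{Ra1}.

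For convex functions, the first result has an easy converse: a single nowhere dense level set above the infimum forces continuity (Theorem \ref{converse}). One may ask whether ``nowhere dense'' can be relaxed to ``first category'', at least if this is required of \emph{all} the level sets. The hypothesis about interior points in the second result could then be traded for a hypothesis about category alone.

For linear forms on Banach spaces, this question is the Klee--Wilansky conjecture that dense hyperplanes are of second category (see \cite{Sa74}). Arias de Reyna \cite{Ar} refuted it under Martin's axiom, and Saxon \cite{Sa92} dealt with nonseparable spaces. Rabier uses these hyperplanes in \cite[Example 4.1]{Ra1}, with the caveat that the known constructions depend on an extra axiom. In the other direction, he showed that in a Baire tvs the strip between two parallel dense hyperplanes is always of second category \cite[Corollary 3.2]{Ra2}. We know of no earlier construction, in ZFC alone, of a discontinuous convex function on a Banach space with even one level set of first category above its infimum.

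Our first purpose is to answer the question for convex functions without any extra axiom. In Theorem \ref{main1} we show that \emph{every infinite dimensional metrizable tvs carries a nowhere continuous norm whose spheres are all dense and of first category}. Separability, completeness and local convexity are not needed. The norm can be chosen within a factor $1+\varepsilon$ of an inner product norm. On a Baire tvs with infinite dimensional dual, metrizable or not, we obtain a nowhere continuous seminorm with all level sets of first category (Theorem \ref{dual}).

The positive levels of a norm or of a linear form all behave alike, by homogeneity. Our second purpose is to find out which sets of levels can be of first category for a general convex function. There is no restriction at all. By Theorem \ref{main2}, \emph{if $X$ is an infinite dimensional Fr\'echet space and $A\subset(0,\infty)$ is arbitrary, there is a convex function on $X$ with minimum $0$ whose level set at $\alpha>0$ is always dense, and is of first category if and only if $\alpha\in A$}. This is also proved in ZFC.

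The general plan is suggested by the constructions of hyperplanes of first category that began with \cite{Ar}. One fixes a residual set $G$ with very small finite dimensional sections (Section \ref{thin}), and chooses the coefficients of a function one after another so that a level set misses $G$. Each finite subset of a Hamel basis forbids a null set of values of one coefficient. A linear form has only one coefficient per basis vector, so a single coefficient may have to avoid uncountably many null sets. This is where an extra axiom comes in. The new observation is that a convex function can be given one coefficient per \emph{finite subset} of the basis. Each coefficient then has a single null set to avoid, and convexity survives because of an estimate that is independent of the dimension (Section \ref{avoid}).

The theorems on norms and seminorms follow in Section \ref{norms}. In Section \ref{prescribed}, the function with prescribed levels is obtained as the supremum of a sequence of powers of such (semi)norms. The sequence is arranged so that the supremum is attained wherever its value lies in $A$.

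The last section is devoted to polynomials. If $2^{\aleph_0}\le\aleph_n$, then on an infinite dimensional separable metrizable tvs it suffices to attach coefficients to the subsets with at most $n$ elements. This gives a nowhere continuous polynomial of degree $n$ with all level sets of first category (Theorem \ref{poly}). The case $n=1$ recovers Arias de Reyna's hyperplane under the Continuum Hypothesis. We make no claim about hyperplanes in ZFC alone.

\section{Nowhere dense level sets}\label{nowhere}

We use two standard facts about a convex function $f:X\to\R$ on a tvs. It is locally Lipschitz on every finite dimensional subspace. Also, it is either continuous everywhere or unbounded above on every nonempty open set \cite[Chapter II, \S2]{Bo}.

\begin{lemma}\label{dense}
Let $X$ be a tvs and let $f:X\to\R$ be convex and discontinuous. For every $\alpha\in\R$, the set $f^{-1}(\alpha)$ has empty interior and meets every nonempty open set $U\subset\overline{F_\alpha}$.
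\end{lemma}

\begin{proof}
The first assertion holds because $f$ is unbounded on every nonempty open set. For the second, choose $u\in U\cap F_\alpha$ and a balanced neighborhood $W$ of $0$ with $u+W\subset U$. There is $v\in u+W$ with $f(v)>\alpha$. The segment $[u,v]$ lies in $U$ and $f$ is continuous on it, so $f$ takes the value $\alpha$ there.
\end{proof}

\begin{theorem}\label{converse}
Let $X$ be a Baire tvs, let $f:X\to\R$ be convex and let $\alpha>\inf_Xf$. Then $f$ is continuous if and only if $f^{-1}(\alpha)$ is nowhere dense.
\end{theorem}

\begin{proof}
Fix $u\in F_\alpha$. Since $f$ is continuous on lines, $X=\bigcup_{n\in\N}n(F_\alpha-u)$. Thus $\overline{F_\alpha}$ has an interior point. If $f$ is discontinuous, Lemma \ref{dense} shows that $f^{-1}(\alpha)$ is not nowhere dense. If $f$ is continuous, $f^{-1}(\alpha)$ is closed. It has empty interior, because $f<\alpha$ on $[u,x)$ whenever $f(x)=\alpha$.
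\end{proof}

Thus, for a discontinuous convex function on a Baire tvs, the alternative of \cite[Theorem 6.3]{Ra1} fails at every level above the infimum. What remains to be decided is the category of these level sets.

\section{Thin residual subsets}\label{thin}

We call a subset $G$ of a vector space $E$ \emph{thin} if $G\cap V$ has one-dimensional Hausdorff measure zero for every finite dimensional subspace $V\subset E$. This means that $G\cap V$ has countable covers with arbitrarily small sum of diameters, and it does not depend on the norm chosen on $V$. Thinness will be used only through the following consequence of the definition.

\begin{remark}\label{null}
If $G$ is thin, $\Omega$ is an open subset of a finite dimensional subspace and $u:\Omega\to\R$ is locally Lipschitz, then $u(G\cap\Omega)$ has Lebesgue measure zero.
\end{remark}

In a separable normed space, rapidly shrinking balls around a dense sequence produce a thin residual set. Without separability, we need to control how many of the balls a finite dimensional subspace can meet.

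\begin{lemma}\label{metric}
Every infinite dimensional metrizable tvs $X$ contains a dense linearly independent subset $D$ and a thin residual subset $G$.
\end{lemma}

\begin{proof}
The topology of $X$ is given by a metric $\rho(x-y)$, where $\rho$ is subadditive and $\rho(tx)\le\rho(x)$ for $|t|\le1$ \cite[Theorem 1.24]{Ru}.

\textit{Step 1: The set $D$.} Let $\kappa$ be the least cardinality of a dense subset of $X$, and let $(U_\xi)_{\xi<\kappa}$ be a base of nonempty open sets. We choose recursively $e_\xi\in U_\xi\setminus Y_\xi$, where $Y_\xi$ is the closed linear span of $\{e_\zeta:\zeta<\xi\}$. To see that this is possible, note that $Y_\xi$ is finite dimensional if $\xi$ is finite, and has a dense subset of cardinality less than $\kappa$ otherwise. In both cases it is a proper subspace and so has empty interior. The set $D:=\{e_\xi:\xi<\kappa\}$ is dense and linearly independent.

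\textit{Step 2: Neighborhoods of the points of $D$.} The function
\[
d_\xi(t):=\inf_{y\in Y_\xi}\rho(te_\xi+y)
\]
is nondecreasing in $|t|$ and positive for $t\ne0$. Given $\xi$ and $\varepsilon>0$, there is a rational number $\varepsilon'\in(0,\varepsilon/2]$ such that
\begin{equation}\label{type}
d_\xi(t)\le\varepsilon'\quad\Longrightarrow\quad|t|<1\ \text{ and }\ \rho(te_\xi)\le\varepsilon/2.
\end{equation}
Indeed, take $t_0\in(0,1)$ with $\rho(t_0e_\xi)\le\varepsilon/2$ and then $\varepsilon'<d_\xi(t_0)$.

Fix $k\in\N=\{1,2,\dots\}$. Starting from $\varepsilon_0=1$, we attach to each $\xi$ a tuple $(\varepsilon_1,\dots,\varepsilon_k)$ of positive rationals such that, for $1\le j\le k$, we have $\varepsilon_j\le\varepsilon_{j-1}/2$ and \eqref{type} holds with $(\varepsilon,\varepsilon')=(\varepsilon_{j-1},\varepsilon_j)$. There are only countably many tuples. Hence $\kappa$ splits into classes $I_{k,l}$, $l\in\N$ (some possibly empty), on each of which the tuple is constant. For $\xi\in I_{k,l}$, set
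\[
W_{k,\xi}:=\bigl\{x\in X:\rho(x-e_\xi)<\min\{\varepsilon_k/k,\,2^{-k-l}\}\bigr\}.
\]

We claim that if $\xi_1<\dots<\xi_k$ belong to the same class $I_{k,l}$ and $x_j\in W_{k,\xi_j}$, then $x_1,\dots,x_k$ are linearly independent. Suppose that $\sum t_jx_j=0$ with $\max|t_j|=1$, and put $z_j:=\sum_{i\le j}t_ie_{\xi_i}$, $z_0:=0$. Since $z_k=\sum t_i(e_{\xi_i}-x_i)$, we have $\rho(z_k)\le\varepsilon_k$. Assume that $\rho(z_j)\le\varepsilon_j$ for some $j\ge1$. As $z_{j-1}\in Y_{\xi_j}$, it follows that $d_{\xi_j}(t_j)\le\varepsilon_j$. By \eqref{type},
\[
|t_j|<1\quad\text{and}\quad\rho(z_{j-1})\le\varepsilon_j+\varepsilon_{j-1}/2\le\varepsilon_{j-1}.
\]
By downward induction, $|t_j|<1$ for every $j$. This contradiction proves the claim.

\textit{Step 3: The set $G$.} Each $O_k:=\bigcup_{\xi<\kappa}W_{k,\xi}$ is open and dense, so $G:=\bigcap_kO_k$ is residual. Let $V\neq\{0\}$ be a finite dimensional subspace with a norm $\|\cdot\|$, and let $c>0$ be the minimum of $\rho$ on its unit sphere. If $v\in V$ and $0<\rho(v)<c$, then $\|v\|<1$, so there is an integer $n$ with $1\le n\|v\|\le2$. Thus $c\le\rho(nv)\le n\rho(v)$, whence $\|v\|\le2\rho(v)/c$.

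Now let $k>\dim V$ be so large that $2^{-k}<c$. For $\xi\in I_{k,l}$, the set $V\cap W_{k,\xi}$ has $\|\cdot\|$-diameter at most $2^{2-k-l}/c$. By Step 2, it is nonempty for fewer than $k$ indices $\xi\in I_{k,l}$. Summing over $l$, we get a countable cover of $G\cap V$ with sum of diameters at most $k2^{2-k}/c$. This tends to $0$ as $k\to\infty$, so $G$ is thin.
\end{proof}

When there are enough continuous linear forms, we may instead pass to a quotient.

\begin{lemma}\label{quotient}
Let $X$ be a tvs with infinite dimensional topological dual. There are a continuous linear map $T:X\to\R^{\N}$ with infinite dimensional range $E$ and a thin set $G\subset E$ such that $T^{-1}(G)$ is residual in $X$.
\end{lemma}

\begin{proof}
Choose linearly independent continuous linear forms $\ell_1,\ell_2,\dots$ and put $T:=(\ell_j)_{j\in\N}$. The map $T_k:=(\ell_1,\dots,\ell_k)$ is onto $\R^k$, so $\dim E=\infty$. It is also open, since it has a continuous linear right inverse.

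Given a dense sequence $(z_j)$ in $\R^k$, the set
\[
G_k:=\bigcap_{l\in\N}\bigcup_{j\in\N}\{z\in\R^k:|z-z_j|<2^{-j-l}\}
\]
is thin and is a countable intersection of dense open sets. Let $G$ consist of the $y\in E$ such that $(y_1,\dots,y_k)\in G_k$ for every $k$. Then $T^{-1}(G)=\bigcap_kT_k^{-1}(G_k)$ is residual. If $V\subset E$ is finite dimensional, the projection on the first $k$ coordinates is injective on $V$ for large $k$, and it maps $G\cap V$ into $G_k$. Hence $G$ is thin.
\end{proof}

\section{Spheres that avoid a thin set}\label{avoid}

In this section, $E$ is a vector space without topology. If $B$ is a Hamel basis of $E$, we write $x=\sum_{b\in B}x_bb$ and $\supp x:=\{b\in B:x_b\ne0\}$. For nonempty finite $S\subset B$, we set
\[
\|x\|_B:=\Bigl(\sum_{b\in B}x_b^2\Bigr)^{1/2},\qquad\mu_S(x):=\prod_{b\in S}x_b^2.
\]
Note that $\mu_S(x)\ne0$ if and only if $S\subset\supp x$. Consequently, all the sums below reduce to finite sums on any finite dimensional subspace. We denote by $g''(x;h)$ the second derivative of $t\mapsto g(x+th)$ at $t=0$.

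\begin{lemma}\label{hessian}
If $1\le k\le n$ and $x,h\in E$, then $\sum_{\#S=k}\mu_S(x)\le\|x\|_B^{2k}/k!$ and
\[
\sum_{\#S=k}\Bigl|\bigl(\|\cdot\|_B^{2(n-k)}\mu_S\bigr)''(x;h)\Bigr|\le\frac{2n(2n-1)}{k!}\,\|x\|_B^{2n-2}\|h\|_B^2.
\]
\end{lemma}

\begin{proof}
The first inequality holds because each $\mu_S(x)$ with $\#S=k$ occurs $k!$ times in the expansion of $(\sum x_b^2)^k$.

For polynomials in $t$, write $P\ll Q$ if the absolute value of each coefficient of $P$ is at most the corresponding coefficient of $Q$. This relation is preserved by sums and products. Put $w_b:=(|x_b|+t|h_b|)^2$ and $w:=\sum_bw_b$. Then, for $\#S=k$,
\[
\|x+th\|_B^{2(n-k)}\mu_S(x+th)\ll w^{n-k}\prod_{b\in S}w_b.
\]
Also, $w\ll(\|x\|_B+t\|h\|_B)^2$ by the Cauchy--Schwarz inequality. Expanding $w^k$ as before, we find
\[
\sum_{\#S=k}w^{n-k}\prod_{b\in S}w_b\ll\frac{w^n}{k!}\ll\frac{(\|x\|_B+t\|h\|_B)^{2n}}{k!}.
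\]
It remains to compare the coefficients of $t^2$.
\end{proof}

The next theorem is the source of our examples in ZFC. The auxiliary seminorm $q$ will not be needed until Section \ref{prescribed}.

\begin{theorem}\label{perturb}
Let $G\subset E$ be thin, let $B$ be a Hamel basis of $E$, let $q$ be a seminorm on $E$ and let $0<\eta\le1/9$. There is a norm $p$ on $E$ such that $p^{-1}(1)\cap G=\emptyset$ and
\begin{equation}\label{bounds}
q(x)^2+\|x\|_B^2\le p(x)^2\le q(x)^2+(1+2\eta)\|x\|_B^2\qquad(x\in E).
\end{equation}
If $q=0$, then $p$ is real analytic on $V\setminus\{0\}$ for every finite dimensional subspace $V$.
\end{theorem}

\begin{proof}
With coefficients $a_S\in(0,\eta)$ to be chosen, one for each nonempty finite $S\subset B$, set
\[
\Psi:=\sum_Sa_S\mu_S,\qquad\Phi:=q^2+\|\cdot\|_B^2+\Psi.
\]

\textit{Step 1: Every choice of the coefficients defines a norm.} Let $\|x\|_B\le1$. By Lemma \ref{hessian} with $n=k$,
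\begin{equation}\label{psi}
0\le\Psi(x)\le\eta\bigl(e^{\|x\|_B^2}-1\bigr)\le2\eta\|x\|_B^2
\end{equation}
and
\[
|\Psi''(x;h)|\le\eta\sum_{k\ge1}\frac{2k(2k-1)}{k!}\|h\|_B^2=6e\eta\|h\|_B^2\le2\|h\|_B^2.
\]
Therefore $\|\cdot\|_B^2+\Psi$ is convex on the ball $\{\|x\|_B\le1\}$, and so is $\Phi$. The set $C:=\{\Phi\le1\}$ lies in that ball and is thus convex. It is also symmetric and, by \eqref{psi},
\[
\{q^2+(1+2\eta)\|\cdot\|_B^2\le1\}\subset C\subset\{q^2+\|\cdot\|_B^2\le1\}.
\]
Hence the gauge $p$ of $C$ is a norm satisfying \eqref{bounds}.

For $x\ne0$, the function $t\mapsto\Phi(tx)$ is a nonzero polynomial with nonnegative coefficients that vanishes at $0$. It has positive derivative for $t>0$, so $p(x)$ is the unique $\lambda>0$ with $\Phi(x/\lambda)=1$. In particular, $p^{-1}(1)=\Phi^{-1}(1)$. If $q=0$, then $\Phi$ is a polynomial on every finite dimensional subspace, and the analyticity of $p$ follows from the implicit function theorem.

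\textit{Step 2: Choice of the coefficients.} We proceed by induction on $\#S$. Suppose that $a_{S'}$ has been chosen for every nonempty $S'\subsetneq S$. The set $\Omega_S:=\{x\in E:\supp x=S\}$ is open in the span of $S$, and the function
\[
u_S:=\frac1{\mu_S}\Bigl(1-q^2-\|\cdot\|_B^2-\sum_{\emptyset\ne S'\subsetneq S}a_{S'}\mu_{S'}\Bigr)
\]
is locally Lipschitz on it. By Remark \ref{null}, we may choose
\[
a_S\in(0,\eta)\setminus u_S(G\cap\Omega_S).
\]
On $\Omega_S$, all the terms of $\Psi$ indexed by sets not contained in $S$ vanish. So, whatever the other coefficients are, $\Phi-1=(a_S-u_S)\mu_S$ on $\Omega_S$, and $\Phi\ne1$ on $G\cap\Omega_S$. The sets $\Omega_S$ cover $E\setminus\{0\}$ and $\Phi(0)=0$. Hence $\Phi^{-1}(1)\cap G=\emptyset$.
\end{proof}

\section{Norms with spheres of first category}\label{norms}

\begin{theorem}\label{main1}
Let $X$ be an infinite dimensional metrizable tvs. There is a nowhere continuous norm $p$ on $X$ such that $p^{-1}(\alpha)$ is dense and of first category for every $\alpha>0$.

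Given $\varepsilon>0$, one may also require that $\|\cdot\|\le p\le(1+\varepsilon)\|\cdot\|$ for some inner product norm $\|\cdot\|$ on $X$, and that $p$ be real analytic away from $0$ on every finite dimensional subspace.
\end{theorem}

\begin{proof}
Take $D$ and $G$ from Lemma \ref{metric} and extend $D$ to a Hamel basis $B$. Let $p$ be given by Theorem \ref{perturb} with $q=0$ and $\eta=\min\{\varepsilon,1/9\}$. The additional requirements hold with $\|\cdot\|=\|\cdot\|_B$. For $\alpha>0$, the set $p^{-1}(\alpha)$ is contained in $\alpha(X\setminus G)$ and so is of first category.

By \eqref{bounds}, $1\le p<2$ on $D$. Hence, for every $t>0$, we have $t\le p<2t$ on the dense set $tD$. Large values of $t$ show that $p$ is unbounded on every nonempty open set, so it is nowhere continuous. Small values show that $\{p<\alpha\}$ is dense for every $\alpha>0$. By Lemma \ref{dense}, $p^{-1}(\alpha)$ is dense.
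\end{proof}

Suppose in addition that $X$ is a Baire space. Then $f=p$ is a convex function with $m=\inf_Xf=0$, with all level sets of first category, and with no point of continuity. Thus the hypothesis about interior points in \cite[Theorem 6.2]{Ra1} cannot be omitted, even if the hypothesis on $f^{-1}(m)$ is imposed on every level set and $f$ is a norm. Likewise, ``nowhere dense'' cannot be replaced by ``of first category'' in Theorem \ref{converse}.

\begin{remark}
The graph of $p$ is of first category in $X\times\R$. Indeed, apart from the origin, it is the image of $p^{-1}(1)\times(0,\infty)$ under the homeomorphism $(x,t)\mapsto(tx,t)$ of $X\times(0,\infty)$. On the other hand, if $X$ is a Baire space, both $\{p<1\}$ and $\{p>1\}$ meet every nonempty open set in a set of second category, by \cite[Lemma 3.2]{Ra1}. Yet every segment joining these two sets crosses the first category set $p^{-1}(1)$.
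\end{remark}

Metrizability can be replaced by a condition on the dual, if a seminorm is accepted.

\begin{theorem}\label{dual}
Every Baire tvs $X$ with infinite dimensional topological dual carries a nowhere continuous seminorm all of whose level sets are of first category.
\end{theorem}

\begin{proof}
Take $T$, $E$ and $G$ from Lemma \ref{quotient}. Let $B$ be a Hamel basis of $E$, let $p$ be given by Theorem \ref{perturb} with $q=0$ and $\eta=1/9$, and put $f:=p\circ T$. For $\alpha>0$, the set $f^{-1}(\alpha)\subset\alpha(X\setminus T^{-1}(G))$ is of first category. So is the proper closed subspace $f^{-1}(0)=\ker T$.

Suppose that $f$ has a point of continuity, so that it is continuous. Since $|(Tx)_b|\le f(x)$, every linear form $x\mapsto(Tx)_b$ is continuous. Choose distinct $b_1,b_2,\ldots\in B$. Then $X$ is the union of the proper closed subspaces
\[
\{x\in X:(Tx)_{b_j}=0\text{ for all }j\ge k\},\qquad k\in\N.
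\]
This is impossible in a Baire space.
\end{proof}

Consequently, a Baire tvs that is metrizable or locally convex is finite dimensional if and only if every convex function on it with all level sets of first category is continuous. Our arguments do not cover the nonmetrizable spaces with finite dimensional dual.

\section{Prescribing the levels of first category}\label{prescribed}

In this section, $X$ is an infinite dimensional completely metrizable tvs which is locally convex or separable. This includes all infinite dimensional Banach and Fr\'echet spaces, as well as $L^r(0,1)$ for $0<r<1$. We fix a continuous linear map $T$ of $X$ onto an infinite dimensional separable metrizable tvs $E$, and a thin set $G\subset E$ such that $T^{-1}(G)$ is residual. They are provided by Lemma \ref{quotient} in the locally convex case, and by Lemma \ref{metric}, with $T$ the identity, in the separable case.

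The level sets of second category will come from pieces of a Hamel basis. The lemma below combines Bernstein's classical construction with Mycielski's argument for independent Cantor sets \cite{My}.

\begin{lemma}\label{basis}
There are a Hamel basis $B$ of $E$ and pairwise disjoint sets $B_\beta\subset B$, $\beta\in(0,\infty)$, such that $U\cap T^{-1}(B_\beta)$ is of second category for every $\beta$ and every nonempty open set $U\subset X$.
\end{lemma}

\begin{proof}
Put $\mathfrak c:=2^{\aleph_0}$ and let $\mathcal K$ be the family of the compact linearly independent subsets of $E$ of cardinality $\mathfrak c$. We first show that if $U\subset X$ is open and nonempty and $O_1,O_2,\dots$ are dense open subsets of $X$, then $T(U\cap\bigcap_kO_k)$ contains a member of $\mathcal K$.

The set $R_N$ of the $(x_1,\dots,x_N)\in X^N$ such that $Tx_1,\dots,Tx_N$ are linearly independent is open. It is also dense, because the preimage under $T$ of a finite dimensional subspace is a proper subspace and so has empty interior. Fix a complete metric on $X$. Starting from $U_\emptyset:=U$, we can thus choose nonempty open sets $U_s$, $s\in\{0,1\}^k$, $k\ge1$, of diameter at most $2^{-k}$, with
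\[
\overline{U_s}\subset U_{s|(k-1)}\cap O_k\qquad\text{and}\qquad\prod_{s\in\{0,1\}^k}\overline{U_s}\subset R_{2^k}.
\]
For $\sigma\in\{0,1\}^{\N}$, let $x_\sigma$ be the only point of $\bigcap_k\overline{U_{\sigma|k}}$. It lies in $U\cap\bigcap_kO_k$ and depends continuously on $\sigma$, and the family $(Tx_\sigma)_\sigma$ is linearly independent. The points $Tx_\sigma$ form the required member of $\mathcal K$.

Since $E$ has a countable base, $\mathcal K$ has at most $\mathfrak c$ members. List $\mathcal K\times(0,\infty)$ as $(K_\xi,\beta_\xi)_{\xi<\mathfrak c}$. Choose recursively $b_\xi\in K_\xi$ outside the span of $\{b_\zeta:\zeta<\xi\}$, which is possible because that span has dimension less than $\mathfrak c$. Set $B_\beta:=\{b_\xi:\beta_\xi=\beta\}$ and extend $\{b_\xi:\xi<\mathfrak c\}$ to a Hamel basis $B$. Each $B_\beta$ meets every member of $\mathcal K$. By the first part of the proof, $U\cap T^{-1}(B_\beta)$ meets every residual set and so is of second category.
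\end{proof}

\begin{theorem}\label{main2}
Let $X$ be an infinite dimensional completely metrizable tvs which is locally convex or separable, and let $A\subset(0,\infty)$ be any set. There is a nowhere continuous convex function $f:X\to[0,\infty)$ with $f(0)=0$ such that, for every $\alpha>0$:

(i) $f^{-1}(\alpha)$ is dense and has empty interior.

(ii) If $\alpha\in A$, then $f^{-1}(\alpha)$ is of first category.

(iii) If $\alpha\notin A$, then $U\cap f^{-1}(\alpha)$ is of second category for every nonempty open set $U\subset X$.
\end{theorem}

\begin{proof}
Put $Z:=(0,\infty)\setminus A$. If $Z=\emptyset$, use Theorem \ref{main1}. Otherwise, take $B$ and the sets $B_\beta$ from Lemma \ref{basis}. Choose a function $\gamma:B\to Z$ such that $\gamma=\beta$ on $B_\beta$ for every $\beta\in Z$, and define
\[
L(y):=\max_{b\in B}\gamma(b)y_b^2\qquad(y\in E).
\]

\textit{Step 1: Definition of $f$.} For $j\ge2$, set
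\[
s_j:=2+\frac{(-1)^j}{j},\qquad c_{j,b}:=\gamma(b)^{1/s_j},\qquad q_j(y):=(1-j^{-2})\max_{b\in B}c_{j,b}|y_b|.
\]
Apply Theorem \ref{perturb} with $q=q_j$, $\eta=1/9$ and the rescaled basis $\{2j^2c_{j,b}^{-1}\,b:b\in B\}$. We obtain a norm $p_j$ on $E$ with $p_j^{-1}(1)\cap G=\emptyset$ and
\begin{equation}\label{pj}
q_j(y)\le p_j(y)\le q_j(y)+j^{-2}\Bigl(\sum_{b\in B}c_{j,b}^2y_b^2\Bigr)^{1/2}.
\end{equation}
Since $s_j>1$, the function $g_j:=p_j^{s_j}$ is convex. Each $y\in E$ has finite support and $c_{j,b}\to\gamma(b)^{1/2}$ for each $b$, so \eqref{pj} gives
\begin{equation}\label{limit}
\lim_{j\to\infty}g_j(y)=L(y)\qquad(y\in E).
\end{equation}
Thus $g:=\sup_{j\ge2}g_j$ is a finite convex function with $g\ge L$ and $g(0)=0$. We put $f:=g\circ T$.

\textit{Step 2: Proof of (iii).} If $b\in B$, then $p_j(b)\le c_{j,b}$ by \eqref{pj}. Hence $g_j(b)\le\gamma(b)=L(b)$ for every $j$, and so $g(b)=\gamma(b)$. It follows that $f^{-1}(\beta)\supset T^{-1}(B_\beta)$ for $\beta\in Z$. Now (iii) follows from Lemma \ref{basis}.

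\textit{Step 3: Proof of (ii).} Suppose that $g(y)=\alpha\in A$. We claim that $g(y)>L(y)$. Otherwise, $\alpha=L(y)=\gamma(b)\tau^2$ for some $b\in B$, where $\tau:=|y_b|>0$. Since $\gamma(b)\notin A$, we must have $\tau\ne1$. By \eqref{pj},
\[
g_j(y)\ge(1-j^{-2})^{s_j}\gamma(b)\tau^{s_j}=\alpha\exp\Bigl(\frac{(-1)^j\log\tau}{j}+s_j\log(1-j^{-2})\Bigr).
\]
The last term in the exponent is $O(j^{-2})$. So $g_j(y)>\alpha$ for every large $j$ with $(-1)^j\log\tau>0$. This contradicts $g(y)=\alpha$ and proves the claim.

By the claim and \eqref{limit}, the supremum defining $g(y)$ is attained. That is, $p_j(y)=\alpha^{1/s_j}$ for some $j$, and then $\alpha^{-1/s_j}y\notin G$. Therefore
\[
f^{-1}(\alpha)\subset\bigcup_{j\ge2}\alpha^{1/s_j}\bigl(X\setminus T^{-1}(G)\bigr),
\]
which is a set of first category.

\textit{Step 4: Discontinuity and proof of (i).} Fix $\beta\in Z$. By (iii), the set $tf^{-1}(\beta)$ is dense for every $t>0$. Since $f$ is convex and $f(0)=0$, we have $f\ge t\beta$ on this set if $t\ge1$, and $f\le t\beta$ on it if $t\le1$. Hence $f$ is unbounded on every nonempty open set, and $F_\alpha$ is dense for every $\alpha>0$. Lemma \ref{dense} gives (i).
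\end{proof}

For instance, the positive levels of first category may be exactly the rational ones, or exactly the irrational ones. They may also consist of a single number, or form a set without the Baire property.

\section{Complements}\label{complements}

The function $\Phi$ in the proof of Theorem \ref{perturb} contains monomials of arbitrarily high degree. We now show that a bound on the continuum yields a bound on the degree. A \emph{homogeneous polynomial of degree $n$} on $X$ is a function whose restriction to every finite dimensional subspace is a form of degree $n$, possibly zero.

Let $[B]^{\le n}$ denote the family of the subsets of $B$ with at most $n$ elements. The next lemma is a version of the classical induction behind Kuratowski's characterization of the alephs \cite{Ku}.

\begin{lemma}\label{aleph}
Let $n\ge0$ and let $B$ be a set of cardinality at most $\aleph_n$. There is a well-ordering $\prec$ of $[B]^{\le n}$ with the following property. If $S^*$ denotes the last member of $[B]^{\le n}$ contained in the finite set $S\subset B$, then each $H\in[B]^{\le n}$ equals $S^*$ for at most countably many $S$.
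\end{lemma}

\begin{proof}
If $n=0$, then $B$ has only countably many finite subsets. Let $n\ge1$ and assume the result for $n-1$. Well-order $B$ so that the set $B_{<b}$ of the predecessors of each $b$ has cardinality at most $\aleph_{n-1}$. Let $\prec_b$ be a well-ordering of $[B_{<b}]^{\le n-1}$ with the stated property.

Put $\emptyset$ first, and compare nonempty members of $[B]^{\le n}$ by their largest elements. If two of them have the same largest element $b$, remove $b$ and compare them by $\prec_b$. This defines a well-ordering. If $S\ne\emptyset$ has largest element $b$, then $S^*=\{b\}\cup(S\setminus\{b\})^*$, where the second star refers to $\prec_b$. So $S^*$ determines $b$ and leaves only countably many possibilities for $S\setminus\{b\}$.
\end{proof}

\begin{theorem}\label{poly}
Let $n\ge1$ and let $X$ be an infinite dimensional metrizable tvs of Hamel dimension at most $\aleph_n$. (This bound holds if $X$ is separable and $2^{\aleph_0}\le\aleph_n$.)

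(i) There is a nowhere continuous homogeneous polynomial of degree $n$ on $X$ all of whose level sets are of first category.

(ii) There is a nowhere continuous norm $p$ on $X$ such that $p^{2n}$ is a homogeneous polynomial of degree $2n$ and $p^{-1}(\alpha)$ is dense and of first category for every $\alpha>0$.
\end{theorem}

\begin{proof}
Take $D$ and $G$ from Lemma \ref{metric}, extend $D$ to a Hamel basis $B$, and take $\prec$ from Lemma \ref{aleph}. Below, $H$ and $H'$ run over the nonempty members of $[B]^{\le n}$.

Both parts rest on the following claim. Let $J$ be a nonempty open interval. Let $P_0$ and the $M_H$ be polynomials on each finite dimensional subspace, with $M_H(x)\ne0$ exactly when $H\subset\supp x$. Then there are coefficients $a_H\in J$ such that
\[
P:=P_0+\sum_Ha_HM_H
\]
omits the values $-1$, $0$ and $1$ on $G\setminus\{0\}$.

To prove it, we choose the coefficients by recursion along $\prec$. If $\supp x=S$ and $S^*=H$, then
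\[
P(x)=P_0(x)+\sum_{H'\prec H}a_{H'}M_{H'}(x)+a_HM_H(x),\qquad M_H(x)\ne0.
\]
Solve for $a_H$ and use Remark \ref{null}, as in Step 2 of the proof of Theorem \ref{perturb}. The values of $a_H$ for which $P$ takes one of the three values on $G\cap\Omega_S$ form a null set. Only countably many $S$ satisfy $S^*=H$, so some $a_H\in J$ avoids all these null sets. This proves the claim.

If $P$ is homogeneous of positive degree, each of its level sets is a dilate of $P^{-1}(-1)$, $P^{-1}(0)$ or $P^{-1}(1)$. All of them are then of first category.

(i) Take $P_0=0$ and $J=(1,2)$. Let $M_H$ be a monic monomial of degree $n$ in which exactly the coordinates $x_b$ with $b\in H$ occur. For every $t>0$, we have $P>t^n$ on the dense set $tD$. So $P$ is nowhere continuous.

(ii) Take $P_0=\|\cdot\|_B^{2n}$, $M_H=\|\cdot\|_B^{2(n-\#H)}\mu_H$ and $J=(0,\frac1{4n})$. Direct differentiation gives $P_0''(x;h)\ge2n\|x\|_B^{2n-2}\|h\|_B^2$. By Lemma \ref{hessian},
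\[
P''(x;h)\ge\Bigl(2n-\frac{2n(2n-1)(e-1)}{4n}\Bigr)\|x\|_B^{2n-2}\|h\|_B^2\ge0.
\]
Thus $P$ is convex, homogeneous of degree $2n$ and positive away from $0$. Hence $p:=P^{1/(2n)}$, the gauge of $\{P\le1\}$, is a norm, and its spheres are of first category. Since $1\le p<2$ on $D$, the last paragraph of the proof of Theorem \ref{main1} shows that $p$ is nowhere continuous and that its spheres are dense.
\end{proof}

For example, $2^{\aleph_0}\le\aleph_2$ by itself gives a nowhere continuous quadratic form on $\ell^2$ with all level sets of first category. We do not know whether ZFC proves that $\ell^2$ carries a discontinuous polynomial of some degree with this property.

\begin{thebibliography}{9}

\bibitem{Ar} Arias de Reyna, J., Dense hyperplanes of first category, \textit{Math. Ann.} \textbf{249} (1980), 111--114.

\bibitem{Bo} Bourbaki, N., \textit{Topological vector spaces, Chapters 1--5}, Springer, Berlin, 1987.

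\bibitem{Ku} Kuratowski, K., Sur une caract\'erisation des alephs, \textit{Fund. Math.} \textbf{38} (1951), 14--17.

\bibitem{My} Mycielski, J., Independent sets in topological algebras, \textit{Fund. Math.} \textbf{55} (1964), 139--147.

\bibitem{Ra1} Rabier, P. J., Points of continuity of quasiconvex functions on topological vector spaces, arXiv:1206.5775 (2012).

\bibitem{Ra2} Rabier, P. J., Baire category and the exterior of convex sets, arXiv:1206.1970 (2012).

\bibitem{Ru} Rudin, W., \textit{Functional analysis}, 2nd ed., McGraw-Hill, New York, 1991.

\bibitem{Sa74} Saxon, S. A., Two characterizations of linear Baire spaces, \textit{Proc. Amer. Math. Soc.} \textbf{45} (1974), 204--208.

\bibitem{Sa92} Saxon, S. A., Non-Baire hyperplanes in nonseparable Baire spaces, \textit{J. Math. Anal. Appl.} \textbf{168} (1992), 460--468.

\end{thebibliography}

\end{document}
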